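\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{Standard Priors Miss the Minimax Rate for Multivariate Poisson Mixtures with Five or More Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At a fixed true distribution, the Bayesian generalization error of a Poisson mixture is $\lambda/n+o(1/n)$, and Sato and Watanabe determined $\lambda$. We ask whether the prior can be tuned so that the order $1/n$ holds uniformly in the true distribution. Consider $H\ge5$ components in dimension $M\ge2$, with rates in a compact box. Call a prior standard if, up to bounded factors, it is the product of an arbitrary law of the mixing weights and the uniform law of the rates, with or without a pairwise power repulsion. The law of the weights may depend on $n$. We prove that every standard prior has worst-case error at least $c\log n/n$, except for $(M,H)=(2,5)$, where our bound is $c\log\log n/n$. The Jeffreys prior has worst-case error of order $\log n/n$ for all $M\ge2$ and $H\ge5$. A nonstandard prior attains $1/n$. The same results hold for normal mixtures with known covariance.
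\end{abstract}

\section{Introduction}

We begin with the model and the notation of Bayesian inference. The main symbols are listed in Table~\ref{tab}.

Let $B\subset(0,\infty)^M$ be a compact box with nonempty interior, and let $\Sigma_H$ be the simplex of probability vectors of length $H$. The Poisson mixture with parameter $w=(a,b)\in W:=\Sigma_H\times B^H$ is
\[
p(x|w)=\sum_{i=1}^H a_i\,{\bf Po}(x|b_i),\qquad
{\bf Po}(x|b_i)=\prod_{m=1}^M e^{-b_{im}}\frac{b_{im}^{x_m}}{x_m!}.
\]
Integrals in $x$ stand for sums over $\mathbb Z_{\ge0}^M$. The sample $X^n=(X_1,\dots,X_n)$ is drawn independently from $q(x)=p(x|w^*)$. A prior is a probability measure $\Pi$ on $W$, and $E_w$ denotes the posterior mean. The mean error function, the generalization error in excess of the entropy, and its worst case are
\[
K(w)=\int q\log\frac{q(x)}{p(x|w)}dx,\qquad
G_n=\int q\log\frac{q(x)}{E_w[p(x|w)]}dx,\qquad
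R_n(\Pi)=\sup_{w^*\in W}\E[G_n].
\]

\begin{table}[htb]
\centering
\begin{tabular}{|l|l|}\hline
Symbol & Meaning\\ \hline
$M$, $H$ & dimension of the data, number of components\\
$\mu_w$ & mixing measure $\sum_i a_i\delta_{b_i}$\\
$m(w)$ & vector of the moments $\sum_i a_ib_i^{\,j}$, $j\in\{0,\dots,2H-1\}^M$\\
$D(w,w')$ & Euclidean distance $|m(w)-m(w')|$\\
$N_r(w^*)$ & ball $\{w\in W: D(w,w^*)\le r\}$\\
$N_r(S)$ & union of the balls $N_r(w^*)$, $w^*\in S$\\
$B_0$, $W_0$ & any fixed box in $B$ with nonempty interior, $\Sigma_H\times B_0^H$\\ \hline
\end{tabular}
\caption{Notation}\label{tab}
\end{table}

Singular learning theory \cite{Wbook} gives $\E[G_n]=\lambda/n+o(1/n)$ at a fixed $w^*$, where $\lambda$ is the real log canonical threshold. Sato and Watanabe \cite{SW} reduced the Poisson mixture to the simplex Vandermonde matrix type singularity $D(w,w^*)^2$. For a positive prior density, $H^*$ true components and $M\ge2$, they obtained $\lambda=(MH^*+H-1)/2$. The influence of the prior on the weights was studied, again at a fixed truth, in \cite{RM,WW,Asc}.

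A fixed truth is eventually resolved completely by the data. At a given sample size, some components may be only partly resolved, so one wants a bound that is uniform in $w^*$. Watanabe and Amari \cite{WA} studied truths that approach a singularity in layered models. For mixtures, Heinrich and Kahn \cite{HK} showed that pointwise and uniform rates of parameter estimation differ. Doss, Wu, Yang and Zhou \cite{DWYZ} showed that multivariate normal mixture densities can nevertheless be estimated uniformly with squared Hellinger error of order $1/n$. On the Bayesian side, Ohn and Lin \cite{OL} obtained uniform posterior contraction for univariate mixing distributions up to a logarithmic factor, and noted that such factors often come from the method of proof. A real loss is known to accompany consistent model selection and Bayesian averaging over models of different dimensions \cite{Yang,EGR}. This leaves open whether a well-chosen law of the weights, a repulsive prior, or the Jeffreys prior attains the uniform rate $1/n$.

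In this paper we show that none of these choices does so when $M\ge2$ and $H\ge5$, for the class of priors specified in the next section.

\section{Main Result}

Fix constants $A\ge1$ and $\beta\ge0$.

\begin{condition}[Standard prior]\label{cd}
There is a finite measure $\nu$ on $\Sigma_H$ such that
\[
A^{-1}\Pi_\nu\le\Pi\le A\,\Pi_\nu,\qquad
\Pi_\nu(da\,db):=\nu(da)\prod_{i<j}|b_i-b_j|^\beta\,db .
\]
\end{condition}

Nothing is assumed about $\nu$. With $\beta=0$, the condition covers rates drawn independently from a continuous positive density on $B$, combined with any independent law of the weights. Examples are Dirichlet laws, Dirichlet laws with hyperpriors, truncated stick-breaking laws, and priors on a number of components at most $H$. With $\beta>0$ it covers pairwise repulsion of the kind used in \cite{FSR}. Put
\[
\ell_n=\begin{cases}\log n&\text{if }(M,H)\ne(2,5),\\ \log\log n&\text{if }(M,H)=(2,5).\end{cases}
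\]

\begin{theorem}\label{th1}
Let $M\ge2$ and $H\ge5$. There are $c,C,n_0>0$, depending only on $M,H,B,B_0,A,\beta$, with the following property. For every $n\ge n_0$ and every standard prior, there is a true parameter $w^*\in W_0$ such that
\[
\E[G_n]\ge c\,\frac{\ell_n}{n},\qquad
\E\Big[\Pi\Big(K(w)\le c\,\frac{\ell_n}{n}\,\Big|\,X^n\Big)\Big]\le\frac{C}{\ell_n}.
\]
\end{theorem}

The constants do not depend on $\nu$, so the law of the weights may be chosen after $n$ is known. The unfavorable truth depends on $n$ and on the prior. Since $B_0$ is arbitrary, the loss is not caused by the boundary of $B$.

The Jeffreys prior has density proportional to the square root of the determinant of the Fisher information. In regular models it is asymptotically least favorable for the cumulative error \cite{CB}.

\begin{theorem}\label{th2}
Let $M\ge2$ and $H\ge5$. For the Jeffreys prior, the conclusions of Theorem~\ref{th1} hold with $\log n$ in place of $\ell_n$.
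\end{theorem}

The next theorem supplies the comparison. It rests on known ideas \cite{GGV,VK}.

\begin{theorem}\label{th3}
Let $M,H\ge1$ and $n\ge2$.
\begin{enumerate}
\item[(a)] The Jeffreys prior, and each standard prior whose $\nu$ is a fixed Dirichlet law, satisfy $R_n(\Pi)\le C\log n/n$.
\item[(b)] There is a prior, independent of $n$, with $R_n(\Pi)\le C/n$.
\end{enumerate}
\end{theorem}

The usual two-point bound for a single Poisson distribution shows that no estimator improves on the order $1/n$. Thus, for $M\ge2$, $H\ge5$ and $(M,H)\ne(2,5)$,
\[
\inf_{\Pi\ {\rm standard}}R_n(\Pi)\asymp\frac{\log n}{n},
\qquad\qquad
\inf_{\Pi}R_n(\Pi)\asymp\frac1n .
\]

\noindent{\bf Remark.} The proof of Theorem~\ref{th1} finds two incompatible demands on $\nu$. Let $r\approx n^{-1/2}$ be the resolution of the data, and let $\nu_r$ be the prior odds that one weight is $O(r)$.

First, five components on a regular pentagon of radius $r^{1/4}$ are barely distinguishable from four on a square. Unless $\nu_r\lesssim r^{(M-1)/2+\beta}$, the posterior empties a component that is needed.

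Second, take a pentagon stretched to size $r^{1/5}\times r^{1/4}$, together with a distant component of weight about $r$. Unless $\nu_r\gtrsim r^{(M-1)/2+\beta-1/20}$, the posterior moves the distant component into the pentagon.

For $M\ge3$, a tetrahedron replaces the stretched pentagon and saves one component. The case $(2,5)$ needs a separate argument.

\section{Preparation \& Previous Research}

The positive constants $c,C$ may change from line to line. They do not depend on $n$ or $w^*$. In Sections 3--5 they also do not depend on the prior, or on the numbers $r$ and $\Lambda$ used below.

\subsection{Polynomial properties}

The first lemma is a uniform version of the reduction to finitely many moments in \cite{SW}. See \cite{DWYZ} for a similar comparison for normal mixtures.

\begin{lemma}\label{interp}
For a smooth function $h$ on $B$,
\[
\int h\,d(\mu_w-\mu_{w'})=\gamma(h;w,w')\cdot\big(m(w)-m(w')\big).
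\]
The vector $\gamma$ is smooth in $(w,w')$. It and each of its derivatives are bounded by a constant times some $C^k$ norm of $h$.
\end{lemma}

\begin{proof}
In each coordinate, interpolate $h$ at the $2H$ values of that coordinate among the rates of $w$ and $w'$, counted with multiplicity. The resulting polynomial has degree at most $2H-1$ in each variable and agrees with $h$ at all these rates. Let $\gamma$ be its coefficient vector. In Newton's form, the coefficients are divided differences of $h$. By the Hermite--Genocchi formula, these are integrals of derivatives of $h$ at convex combinations of the nodes. This gives the smoothness and the bounds.
\end{proof}

\subsection{Poisson mixture properties}

Write the component with rate $b\in B$ as $f_0(x)g(x,b)$, where $f_0={\bf Po}(\cdot|1,\dots,1)$. We use only the following three properties.
\begin{enumerate}
\item[(P1)] $\int e^{t|x|}f_0(x)dx<\infty$ for every $t$.
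\item[(P2)] The functions $g$, $1/g$ and each $b$-derivative of $g$ are bounded on $B$ by a function of the form $Ce^{C|x|}$.
\item[(P3)] There is a vector $\psi$ of polynomials with $\int\psi(x)p(x|w)dx=m(w)$.
\end{enumerate}
In (P3), the entries of $\psi$ are products of falling factorials. A normal density with mean $b$ and known covariance has the same properties, with Hermite polynomials in (P3). Therefore Theorems~\ref{th1}--\ref{th3} also hold for normal location mixtures.

\begin{lemma}\label{compare}
For $w,w^*\in W$ and every average $\hat p$ of model densities,
\begin{gather}
\Big|\frac{p(x|w)}{q(x)}-1\Big|+\Big|\log\frac{p(x|w)}{q(x)}\Big|\le Ce^{C|x|}D(w,w^*),\label{ratio}\\
\Big|\int\psi\,(\hat p-q)\,dx\Big|^2\le C\int q\log\frac q{\hat p}\,dx.\label{hell}
\end{gather}
In particular, $cD(w,w^*)^2\le K(w)\le CD(w,w^*)^2$.
\end{lemma}

\begin{proof}
Lemma~\ref{interp} with $h=g(x,\cdot)$ and (P2) give (\ref{ratio}). By the Cauchy--Schwarz inequality, the left side of (\ref{hell}) is at most
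\[
\int|\psi|^2(\sqrt{\hat p}+\sqrt q)^2dx\int(\sqrt{\hat p}-\sqrt q)^2dx .
\]
The first factor is bounded, and the second is at most the Kullback--Leibler divergence. The last assertion follows from (\ref{ratio}), (\ref{hell}) and $K\le\int q\,(p/q-1)^2dx$.
\end{proof}

\subsection{Generalization error properties}

The lemmas of this subsection hold for every prior. Write
\[
v(w)=m(w)-m(w^*),\qquad \mathcal L(w)=\prod_i\frac{p(X_i|w)}{q(X_i)} .
\]
We first show that averaging cannot repair a posterior that lies far from the truth. This is a finite-sample relative of Watanabe's equations of states \cite{Wbook}.

\begin{lemma}\label{stein}
Let $Q$ be the posterior mean of $D(w,w^*)^2$ given $X^{n-1}$. Then $\E[Q]\le C(\E[G_n]+1/n)$.
\end{lemma}

\begin{proof}
Let $\bar v(X^n)$ be the posterior mean of $v$ given $X^n$, and put $V=\E|\bar v|^2$. By (\ref{hell}), $V\le C\,\E[G_n]$. Let $E'_w$ and $\hat p$ be the posterior mean and the predictive density given $X^{n-1}$. Bayes' formula gives
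\[
\bar v(X^{n-1},x)\,\hat p(x)=E'_w[v(w)p(x|w)].
\]
Take the inner product with $\tilde\psi(x)=\psi(x)-m(w^*)$ and integrate. By (P3),
\[
Q=\int\tilde\psi(x)\cdot\bar v(X^{n-1},x)\,q\,dx+\int\tilde\psi(x)\cdot\bar v(X^{n-1},x)\,(\hat p-q)\,dx .
\]
The function $\bar v$ is symmetric in the sample and $\tilde\psi(X_i)$ is centered. So the first term has expectation
\[
\E\Big[\frac1n\sum_{i=1}^n\tilde\psi(X_i)\cdot\bar v(X^n)\Big]\le C\sqrt{V/n}.
\]
By (\ref{ratio}), $|\hat p-q|\le Ce^{C|x|}q\sqrt Q$. Hence the second term has expectation at most $C\sqrt{V\,\E[Q]}$. Since $Q$ is bounded, it follows that $\E[Q]\le C(V+1/n)$.
\end{proof}

The next two lemmas relate the posterior to ratios of prior masses. The first uses the evidence bound of \cite[Lemma 8.1]{GGV} in the manner of \cite{Cas}. The second is a version in expectation of \cite[Theorem 2.4]{GGV} for this model.

\begin{lemma}\label{jump}
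Suppose that $\Pi(N_{Tr}(w^*))\ge\Lambda\,\Pi(N_r(w^*))$, where $T,\Lambda\ge1$. Then for $n'\le n$,
\[
\E\big[\Pi(N_r(w^*)\mid X^{n'})\big]\le\frac{C}{nr^2}+\frac{e^{CT^2nr^2}}{\Lambda}.
\]
\end{lemma}

\begin{proof}
We may assume $\Pi(N_r(w^*))>0$. Let $f(x)$ be the average of $\log(p(x|w)/q(x))$ under $\Pi$ conditioned on $N_{Tr}(w^*)$. Lemma~\ref{compare} gives $\E f(X_1)\ge-CT^2r^2$ and $\E f(X_1)^2\le CT^2r^2$. By the inequalities of Jensen and Chebyshev,
\[
\int\mathcal L\,d\Pi\ge\Pi(N_{Tr}(w^*))\,e^{\sum_if(X_i)}\ge\Pi(N_{Tr}(w^*))\,e^{-CT^2nr^2}
\]
outside an event of probability $C/(nr^2)$. The integral of $\mathcal L$ over $N_r(w^*)$ has expectation $\Pi(N_r(w^*))$, and the lemma follows.
\end{proof}

\begin{lemma}\label{upper}
There are $c,C>0$ such that
\[
\E[G_n]\le\frac Cn\log(2+I_n),\qquad
I_n:=\frac{\int e^{-cnD(w,w^*)^2}\Pi(dw)}{\Pi(N_{1/\sqrt n}(w^*))}.
\]
\end{lemma}

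\begin{proof}
Put $g_w(x)=p(x|w)/f_0(x)$. By Lemma~\ref{interp}, $\log(p(x|w)/q(x))=v(w)\cdot\phi(x,w)$, where
\[
\phi(x,w)=\gamma(g(x,\cdot);w,w^*)\int_0^1\frac{dt}{(1-t)g_{w^*}(x)+tg_w(x)} .
\]
Each $w$-derivative of $\phi$ is bounded by $Ce^{C|x|}$. Define
\[
\Xi=\sup_w\Big|n^{-1/2}\sum_i\big(\phi(X_i,w)-\E\phi(X_i,w)\big)\Big| .
\]
Sobolev's inequality on the convex set $W$ bounds $\Xi^2$ by a sum of squared $L^2$ norms of derivatives. Hence $\E[\Xi^2]\le C$.

We have $|\log\mathcal L+nK|\le\sqrt n\,|v|\,\Xi$. Choose $c$ with $K\ge4c|v|^2$. Then $\mathcal L\le e^{-2cn|v|^2+C\Xi^2}$ on $W$, and $\mathcal L\ge e^{-C-\Xi}$ on $N_{1/\sqrt n}(w^*)$. Therefore
\[
cn\,E_w[|v|^2]\le\log E_w[e^{cn|v|^2}]\le C(1+\Xi^2)+\log I_n .
\]
Finally, $G_n\le E_w[K]\le CE_w[|v|^2]$ by convexity.
\end{proof}

\section{Clusters of Components}

A \emph{grading} is a vector $\omega$ with $0<\omega_1\le\dots\le\omega_M\le1/2$. Put $|\omega|=\sum_m\omega_m$. The $\omega$-degree of a monomial $z^j$ is $\omega\cdot j$. The $\omega$-degree of a polynomial is the largest $\omega$-degree of its monomials. The word ``degree'' alone has its ordinary meaning. A polynomial is \emph{singular} at a point if its value and its gradient vanish there. In this section and the next, $x$ and $y$ denote the first two coordinates of $z$.

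\begin{definition}
Let $\sigma=\sum_{i=1}^ks_i\delta_{z_i}$ be a probability measure with $k$ distinct atoms.
\begin{itemize}
\item $\sigma$ is \emph{rigid} if the following holds. Whenever nonnegative measures with at most $k$ atoms have moments of $\omega$-degree $\le1$ that converge to those of $\sigma$, they eventually have exactly $k$ atoms, these atoms stay bounded, and the suitably ordered weights converge to $(s_i)$.
\item $\sigma$ is \emph{free} if no nonzero polynomial of $\omega$-degree $<1$ is singular at all its atoms.
\end{itemize}
\end{definition}

Consider the map from $k$ weights and $k$ locations to the moments of $\omega$-degree $<1$, including the total mass. The annihilator of the image of its differential at $\sigma$ consists of the polynomials that are singular at all atoms. So this map is a submersion at a free $\sigma$.

\subsection{Low dimensional cases}

The first lemma is the classical recovery of atoms by simultaneous diagonalization.

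\begin{lemma}\label{gram}
Let $P=(P_1,\dots,P_k)^T$ be a vector of polynomials such that $\mathsf G=\int PP^Td\sigma$ is invertible. Suppose that all $z_mP_iP_j$ have $\omega$-degree $\le1$. Then $\sigma$ is rigid, and the atoms in the definition converge to those of $\sigma$.
\end{lemma}

\begin{proof}
A measure with at most $k$ atoms and invertible $\mathsf G$ has exactly $k$ atoms, and $\mathsf E=(P_j(z_i))_{ij}$ is invertible. With $\mathsf G_m=\int z_mPP^Td\sigma$, we have
\[
\mathsf G=\mathsf E^T{\rm diag}(s_i)\,\mathsf E,\qquad
\mathsf G^{-1}\mathsf G_m=\mathsf E^{-1}{\rm diag}(z_{im})\,\mathsf E .
\]
So the atoms are the joint eigenvalues of the matrices $\mathsf G^{-1}\mathsf G_m$. They stay bounded along a sequence as in the definition. Every limit point has the same $\mathsf G$ and $\mathsf G_m$ as $\sigma$, hence the same atoms and weights.
\end{proof}

\begin{lemma}\label{clusters}
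The following measures are rigid and free.
\begin{enumerate}
\item[(i)] Any measure with two atoms in $\R$, for $\omega=1/3$.
\item[(ii)] The uniform measure on the vertices of a regular pentagon inscribed in the unit circle, for $\omega=(1/4,1/4)$.
\item[(iii)] The same measure, for $\omega=(1/5,1/4)$.
\item[(iv)] The uniform measure on four affinely independent points of $\R^3$ with distinct $x$-coordinates, for $\omega=(1/4,1/3,1/3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Lemma~\ref{gram} applies with $P=(1,x)$. A nonzero polynomial of degree at most $2$ cannot have two double roots.

(ii), (iii) In both gradings, every monomial of degree at most $4$ has $\omega$-degree $\le1$. Take a sequence as in the definition of rigidity. Pass to a subsequence along which the weights converge and each atom converges or escapes to infinity. The integrals of $F=(x^2+y^2-1)^2$ tend to $0$. Since $F\ge|z|^4/2$ for large $|z|$, escaping atoms contribute nothing in the limit to the moments of degree at most $4$. The other atoms therefore converge to a measure on the unit circle that has the same moments as $\sigma$ up to degree $4$.

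Put $\zeta=x+\sqrt{-1}\,y$. For the limit measure, $1,\zeta,\dots,\zeta^4$ are orthonormal. Thus it has five atoms $\zeta_i$, and no atom escaped. If $s_i$ are its weights, the square matrix $(\sqrt{s_i}\,\zeta_i^{\,j})$ is unitary. Its rows give $5s_i=1$. This proves rigidity.

A polynomial of $\omega$-degree $<1$ has degree at most $4$ and does not contain $y^4$. Suppose it is singular at the five vertices. On the circle it is a trigonometric polynomial of degree at most $4$ with ten zeros, counted with multiplicity. Hence it is divisible by $x^2+y^2-1$. The quotient has degree at most $2$ and vanishes at the five vertices, so it too is divisible by $x^2+y^2-1$. The polynomial is thus a constant multiple of $F$. Since $F$ contains $y^4$, the constant is zero.

(iv) Lemma~\ref{gram} applies with $P$ consisting of $1$ and the three coordinates. A polynomial of $\omega$-degree $<1$ has degree at most $3$, and its cubic part is divisible by $x$. Write it as a homogeneous cubic in the barycentric coordinates $l_1,\dots,l_4$. If it is singular at the vertices, it has no terms $l_i^3$ or $l_i^2l_j$. So it equals $\sum_ic_i\prod_{j\ne i}l_j$.

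Let $\bar l_j$ be the linear part of $l_j$, restricted to the plane $x=0$. Then $\sum_ic_i\prod_{j\ne i}\bar l_j=0$. The linear relations among the $\bar l_j$ are spanned by $\sum_j\bar l_j=0$ and $\sum_jx_j\bar l_j=0$. Because the $x_j$ are distinct, every nonzero relation involves at least three forms. Hence the $\bar l_j$ are pairwise independent. Evaluation at a nonzero root of $\bar l_i$ gives $c_i=0$.
\end{proof}

\subsection{Multidimensional case}

\begin{lemma}\label{embed}
A rigid and free measure on $\R^{M_0}$ remains rigid and free on $\R^{M_0}\times\{0\}\subset\R^M$ if each new coordinate is given $\omega$-degree $1/2$.
\end{lemma}

\begin{proof}
Take a sequence as in the definition. Rigidity of the projection gives $k$ atoms with bounded projections and convergent positive weights. For a new coordinate, the integrals of $z_m^2$ tend to $0$. So the new coordinates of the atoms tend to $0$.

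A polynomial of $\omega$-degree $<1$ has the form $P_0+\sum_{m>M_0}z_mP_m$. Here $P_0$ and the $P_m$ involve only the old coordinates, and each $P_m$ has $\omega$-degree $<1/2$. If the polynomial is singular at the atoms, then so are $P_0$ and all $P_m^2$. Hence they are all zero.
\end{proof}

From now on, the measures of Lemma~\ref{clusters} are embedded in $\R^M$ in this way.

\section{Prior Mass near Simplex Vandermonde Singularities}

We call $\Pi$ \emph{$(r,T,\Lambda)$-doubling} if
\[
\Pi(N_{Tr}(w^*))<\Lambda\,\Pi(N_r(w^*))\qquad\text{for all }w^*\in W_0 .
\]
In particular, all these balls then have positive mass. The goal of this section is the following theorem.

\begin{theorem}\label{th4}
Let $M\ge2$ and $H\ge5$. There are $T\ge1$ and $r_0>0$ such that, for every $r<r_0$, no standard prior is $(r,T,\Lambda(r))$-doubling, where
\[
\Lambda(r)=\begin{cases}r^{-1/(40(H+1))}&\text{if }(M,H)\ne(2,5),\\ (\log(1/r))^{1/6}&\text{if }(M,H)=(2,5).\end{cases}
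\]
For the same $T$ and $r$, the Jeffreys prior is not $(r,T,r^{-1/8})$-doubling.
\end{theorem}

The balls are invariant under permutations of the labels. Averaging $\Pi$ and $\nu$ over these permutations preserves Condition~\ref{cd}. So we assume that $\nu$ is symmetric.

\subsection{Exchange of clusters}

Fix a grading and a rigid and free measure $\sigma=\sum_{i=1}^ks_i\delta_{z_i}$. Let $\tau=\sum_{i=1}^lt_i\delta_{z'_i}$ have positive weights and the same moments of $\omega$-degree $<1$, where $|k-l|\le1$. The points $z_i'$ need not be distinct. Assume $h:=H-\max(k,l)\ge0$, and fix positive numbers $u,e_1,\dots,e_h$ with sum $1$. Define two points of $\Sigma_H$ by
\[
a=(us_1,\dots,us_k,e_1,\dots,e_h),\qquad a'=(ut_1,\dots,ut_l,e_1,\dots,e_h),
\]
where a vector of length $H-1$ is completed by a final zero. Put
\begin{gather*}
U(a,\eta,L)=\{\tilde a\in\Sigma_H:\ |\tilde a-a|_\infty\le\eta,\ \text{ and }\tilde a_H\le Lr\text{ if }a_H=0\},\\
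\Gamma(k)=k|\omega|+\beta\omega_1k(k-1)/2 .
\end{gather*}
We omit $L$ when $a_H>0$.

\begin{lemma}\label{exchange}
For each $\eta>0$ there are $\eta',L>0$ with the following property. For each $L'>0$ there are $T,C,r_0$ such that, for $r<r_0$, every $(r,T,\Lambda)$-doubling standard prior satisfies $\nu(U(a,\eta,L))>0$ and
\[
\nu(U(a',\eta',L'))\le C\Lambda\,r^{\Gamma(k)-\Gamma(l)}\,\nu(U(a,\eta,L)).
\]
\end{lemma}

\begin{proof}
We may assume $\eta<e_j$ for all $j$. Choose distinct interior points $c_0,\dots,c_{h+1}$ of $B_0$. Choose smooth functions $0\le\chi_j\le1$ with disjoint supports in $B_0$, such that $\chi_j=1$ on an open ball $O_j$ around $c_j$. These cutoffs separate the clusters, as Aoyagi's decomposition does in \cite{Aoy,SW}. For a small constant $\theta>0$, put
\[
\varepsilon=r/\theta,\qquad Z(z)=c_0+(\varepsilon^{\omega_1}z_1,\dots,\varepsilon^{\omega_M}z_M).
\]
Let $\sigma_w$ be the image of $\chi_0\mu_w$ under $Z^{-1}$. Lemma~\ref{interp}, applied to $\chi_0(b)(b-c_0)^j$, gives
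\begin{equation}\label{scaled}
\Big|\int z^j\,d(\sigma_w-\sigma_{w^*})\Big|\le C\varepsilon^{-\omega\cdot j}D(w,w^*)\qquad(\omega\cdot j\le1),
\end{equation}
with $C$ independent of $\theta$.

\medskip\noindent\emph{Step 1: the true parameters.}
Let $\mathcal V$ be a small open neighborhood of $(us_i,z_i)_{i\le k}$. Let $S\subset W_0$ consist of the parameters with the following components:
\begin{itemize}
\item $k$ components $(\tilde s_i,Z(\tilde z_i))$, where $(\tilde s_i,\tilde z_i)_{i\le k}\in\mathcal V$;
\item for each $1\le j\le h$, one component in $O_j$ with weight within $\eta/2$ of $e_j$;
\item if $k<l$, one component of weight $\varepsilon$ at $c_{h+1}$.
\end{itemize}
Let $w^*\in S$ and $D(w,w^*)\le r$. By Lemma~\ref{interp}, the integrals of each $\chi_j$ under $\mu_w$ and $\mu_{w^*}$ differ by at most $Cr$. So, for small $\theta$ and $r$, the parameter $w$ has a component in the support of each of $\chi_1,\dots,\chi_h$, and also of $\chi_{h+1}$ if $k<l$. This leaves at most $k$ atoms for $\sigma_w$.

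By (\ref{scaled}), the moments of $\sigma_w$ of $\omega$-degree $\le1$ are within $C\theta$ of those of $\sigma_{w^*}$. By rigidity, we can fix $\theta$ and $\mathcal V$ so small that $\sigma_w$ has exactly $k$ atoms, lying in a fixed compact set $\mathcal K$, with weights within $\eta$ of $(us_i)$. For small $r$ we have $Z(\mathcal K)\subset O_0$, so these are weights of $w$.

Each of the other supports above now contains exactly one component. Since $\int(1-\sum_j\chi_j)\,d\mu_w\le Cr$, its weight is within $Cr$ of the corresponding weight of $w^*$. With $L=1/\theta+C$, we obtain the following statement.
\begin{equation}\label{confine}
\begin{minipage}{0.8\textwidth}
After relabeling, each $w\in N_r(S)$ has its weights in $U(a,\eta,L)$ and its first $k$ rates in $Z(\mathcal K)$.
\end{minipage}
\end{equation}

\noindent\emph{Step 2: the competing parameters.}
Let $S'$ consist of the parameters whose weights lie in $U(a',\eta',L')$ and whose rates are as follows. The first $l$ rates are $Z(\tilde z'_i)$ with $|\tilde z_i'-z_i'|\le\eta'$. The next $h$ rates lie in $O_1,\dots,O_h$. If $l<k$, the last rate lies in $O_{h+1}$.

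Let $\mathcal V'\subset\mathcal V$ be a compact neighborhood of $(us_i,z_i)_{i\le k}$. Since $\sigma$ is free, we can fix $\eta'\le\eta/4$ so small that, for each $w\in S'$, some member of $\mathcal V'$ has the same moments of $\omega$-degree $<1$ as $\sigma_w$. This choice does not involve $L'$.

Replace the first $l$ components of $w$ by the image of that member under $Z$. If $l<k$, delete the last component. If $k<l$, insert a component of weight $\varepsilon$ at $c_{h+1}$. Restore the total mass by multiplying the other weights by a common factor $1+O(r)$. For small $r$, the result is a parameter $w^*\in S$.

The replacement preserves the integral of $(b-c_0)^j$ when $\omega\cdot j<1$, and changes it by $O(\varepsilon)$ otherwise. The other operations change the moments by $O(r)$. Hence $D(w,w^*)\le(T-2)r$ for a constant $T$.

\medskip\noindent\emph{Step 3: covering.}
Take a maximal subset of $S$ whose mutual distances exceed $2r$. It is finite. The balls of radius $r$ around its points are disjoint, and the balls of radius $Tr$ cover $S'$. Thus every $(r,T,\Lambda)$-doubling prior, standard or not, satisfies
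\begin{equation}\label{cover}
\Pi(S')\le\Lambda\,\Pi(N_r(S)),\qquad\Pi(N_r(S))>0 .
\end{equation}

\noindent\emph{Step 4: volumes.}
The Jacobian of $Z$ is $\varepsilon^{|\omega|}$, and
\[
\varepsilon^{\omega_1}|x-x'|\le|Z(z)-Z(z')|\le\varepsilon^{\omega_1}|z-z'| .
\]
The balls $O_j$ are at positive distance from each other. Condition~\ref{cd} and (\ref{confine}) therefore give
\[
\Pi(N_r(S))\le Cr^{\Gamma(k)}\nu(U(a,\eta,L)),\qquad
\Pi(S')\ge c\,r^{\Gamma(l)}\nu(U(a',\eta',L')).
\]
Together with (\ref{cover}), this proves the lemma.
\end{proof}

As a first application, we obtain the regularity of $\nu$ that was not assumed.

\begin{lemma}\label{weights}
Let $F$ be a compact subset of the relative interior of $\Sigma_H$, let $a$ be a point of that interior, and let $\eta>0$. There are $T,C,r_0$ such that, for $r<r_0$, every $(r,T,\Lambda)$-doubling standard prior satisfies
\[
\nu(F)\le C\Lambda^{H-1}\nu(U(a,\eta)).
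\]
\end{lemma}

\begin{proof}
For any two positive weights with sum $1$, there is a measure on $\R$ with these weights, mean $0$ and variance $1$. In the grading of Lemma~\ref{clusters}(i), all such measures have the same moments of $\omega$-degree $<1$. So Lemma~\ref{exchange}, with $k=l=2$, applies to any two interior points of $\Sigma_H$ that differ in only two coordinates.

Any $a'\in F$ is joined to $a$ by at most $H-1$ such steps. At each step, move mass from a coordinate above its target to one below its target, until one of them reaches it. Apply Lemma~\ref{exchange} along this chain, starting from $a$. We obtain a neighborhood of $a'$ of mass at most $C\Lambda^{H-1}\nu(U(a,\eta))$. Finitely many such neighborhoods cover $F$.
\end{proof}

\subsection{Standard priors in the case $(M,H)\ne(2,5)$}

Put $\alpha=1/(H-1)$ and $\kappa=(M-1)/2+\beta$. Consider the following points of $\Sigma_H$:
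\[
a^{(0)}=(\alpha,\dots,\alpha,0),\quad
a^{(1)}=(\underbrace{\tfrac{4\alpha}5,\dots,\tfrac{4\alpha}5}_{5},\alpha,\dots,\alpha),\quad
a^{(2)}=(\tfrac\alpha2,\tfrac\alpha2,\alpha,\dots,\alpha).
\]
Let $F=U(a^{(1)},\alpha/2)$. Suppose that a standard prior is $(r,T,\Lambda)$-doubling, where $T$ is large enough and $r$ is small enough for the three applications below.

First take for $\sigma$ the pentagon of Lemma~\ref{clusters}(ii), and for $\tau$ the uniform measure on the four points $(\pm1/\sqrt2,\pm1/\sqrt2)$. Up to degree $3$, both have the moments of the uniform measure on the circle. Here
\[
\Gamma(5)-\Gamma(4)=|\omega|+4\beta\omega_1=\kappa .
\]
Lemma~\ref{exchange} with $u=4\alpha$ gives $\nu(F)>0$. It also gives a number $\eta_0>0$ such that, for any fixed $L$,
\begin{equation}\label{e1}
\nu(U(a^{(0)},\eta_0,L))\le C\Lambda\,r^{\kappa}\,\nu(F).
\end{equation}

Next take for $\sigma$ the measure (iii) of Lemma~\ref{clusters} if $M=2$, and the measure (iv) if $M\ge3$. Then $k=5$ or $k=4$, respectively, and $H\ge k+1$ in both cases. Let $\tau$ be $\sigma$ with its first atom listed twice, each time with half its weight. In both cases $k\omega_1=1$, so
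\[
\Gamma(k+1)-\Gamma(k)=|\omega|+\beta=\begin{cases}\kappa-1/20&(M=2),\\ \kappa-1/12&(M\ge3).\end{cases}
\]
Lemma~\ref{exchange} with $u=k\alpha$ and $\eta=\eta_0$ gives $\eta_2$ and $L$ such that
\begin{equation}\label{e2}
\nu(U(a^{(2)},\eta_2))\le C\Lambda\,r^{-\kappa+1/20}\,\nu(U(a^{(0)},\eta_0,L)).
\end{equation}
We use this $L$ in (\ref{e1}), which is allowed because $\eta_0$ does not depend on $L$.

Finally, Lemma~\ref{weights} gives $\nu(F)\le C\Lambda^{H-1}\nu(U(a^{(2)},\eta_2))$. Combining the three inequalities and dividing by $\nu(F)$, we obtain
\[
1\le C\Lambda^{H+1}r^{1/20}.
\]
This is false for $\Lambda=r^{-1/(40(H+1))}$ and small $r$. \qed

\subsection{Standard priors in the case $(M,H)=(2,5)$}

Take $\omega=(1/5,1/5)$, so that $\omega$-degree $<1$ means degree at most $4$. Let $\tau$ be uniform on the five points $(0,0)$, $(\pm1,0)$, $(0,\pm1)$. The moments of degrees $0,\dots,5$ are local coordinates for a measure with three atoms on a line. Change the fifth moment of the part of $\tau$ on the $x$-axis slightly, keep its lower moments, and call the result $\sigma$.

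Then $\sigma$ and $\tau$ have the same moments up to degree $4$. The atoms $x_1,x_2,x_3$ of $\sigma$ on the $x$-axis are nonzero. Otherwise $\sigma-\tau$ would be a nonzero signed measure on at most five collinear points that annihilates all quartics. Lemma~\ref{gram} applies to $\sigma$ with $P=(1,x,y,x^2,y^2)$. So in (\ref{confine}) we can require the five scaled rates to be as close as we wish to the five atoms of $\sigma$.

The measure $\sigma$ is not free, but Step 2 of Lemma~\ref{exchange} remains valid, for the following reason. Let a quartic be singular at the atoms of $\sigma$. Counting zeros on the two axes alternately, we extract the factors $y,x,y,x$. Thus the quartic is a multiple of $x^2y^2$, and the map to the $15$ moments of degree at most $4$ has rank $14$ at $\sigma$. The moments of every measure with five atoms lie on the hypersurface where the Gram matrix of the six monomials of degree at most $2$ is singular. At the moments of $\sigma$, this matrix has corank one and its kernel is spanned by $xy$. The derivative of its determinant in the moment of $x^2y^2$ is therefore nonzero, and the hypersurface is smooth there. So the moment map is a submersion onto the hypersurface, which is all that Step 2 needs.

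For a measure with moments near those of $\sigma$, subtract from $xy$ its orthogonal projection on the span of $P$. This gives a conic
\[
xy+p_0+p_1x+p_2y+p_3x^2+p_4y^2 .
\]
Let $\Theta=-p_0/4+O(|p|^2)$ be the determinant of its symmetric $3\times3$ matrix. It is a smooth function of the moments of degree at most $4$. For a measure with five atoms, the conic is the one through the atoms, so $\Theta$ depends only on their locations. Put $\rho=\varepsilon^{1/5}$. We estimate the volume of the set where $\Theta$ is small, near each of the two measures.

\emph{Near $\sigma$.} Moving the atom $(x_1,0)$ to $(x_1,t)$ gives
\[
p_0=-\frac{x_1x_2x_3}{(x_1-x_2)(x_1-x_3)}\,t+O(t^2).
\]
Hence $\Theta$ has nonzero gradient, and the locations with $|\Theta|\le C\rho$ have volume $O(\rho)$.

\emph{Near $\tau$.} The conic degenerates whenever the middle atom lies on one of the two diagonals through the other four. These conditions define two transversal hypersurfaces, say $\xi_1=0$ and $\xi_2=0$. Hence $|\Theta|\le C|\xi_1\xi_2|$, and the locations with $|\Theta|\le\rho$ have volume at least $c\rho\log(1/\rho)$.

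Now repeat the proof of Lemma~\ref{exchange} with $k=l=5$ and a small $\eta$, restricting both $S$ and $S'$ by the condition $|\Theta(\sigma_w)|\le\rho$. The replacement in Step 2 preserves $\Theta$, so (\ref{cover}) holds. By (\ref{scaled}), $|\Theta(\sigma_w)|\le C\rho$ on $N_r(S)$. Step 4 gives $\nu(U(a,\eta))>0$ and
\[
\log(1/\rho)\,\nu(U(a',\eta'))\le C\Lambda\,\nu(U(a,\eta)).
\]
Lemma~\ref{weights} gives $\nu(U(a,\eta))\le C\Lambda^4\nu(U(a',\eta'))$. Therefore $\log(1/r)\le C\Lambda^5$, which is false for $\Lambda=(\log(1/r))^{1/6}$ and small $r$. \qed

\subsection{The Jeffreys prior}\label{jeffreys}

Let $\xi$ be a tangent vector of $W$. Differentiation of the identity in Lemma~\ref{interp} shows that $|\partial_\xi\int h\,d\mu_w|\le C|\partial_\xi m|$ for test functions $h$ with bounded derivatives. With $h=g(x,\cdot)$, it also shows that the Fisher form is at most $C|\partial_\xi m|^2$. The reverse bound follows from (P3) and the Cauchy--Schwarz inequality. Hence the Jeffreys density is comparable to the largest absolute value of a maximal minor of the differential of $m$ on $W$. In particular, it is bounded.

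It is convenient to treat all $H$ weights as variables. A Jacobian determinant on $W$ equals, up to sign, the determinant in these variables with the row of $\sum_ia_i$ added.

We use Steps 1--3 of Lemma~\ref{exchange} for the pentagon and the square, as in (\ref{e1}), with $L'=1$. Thus $\omega=(1/4,1/4,1/2,\dots,1/2)$. Densities are computed in the scaled coordinates $z$ of the rates in the cluster. Put
\[
d_0=\sum_{j:\ \omega\cdot j<1}(1-\omega\cdot j).
\]

\noindent\emph{Upper bound on $N_r(S)$.} We claim that the differential of the moments of $\omega$-degree $\le1$ of a measure with five atoms is never injective. It suffices to check this for generic atoms. The square of the conic through their planar projections is singular at all five points. So the map from the $15$ weights and planar coordinates to the $15$ planar moments of degree at most $4$ has a nonzero kernel vector. This is the classical exception for plane quartics, due to Clebsch; see \cite{AH}. On the five atoms, each further coordinate equals a quadratic polynomial in $(x,y)$. Extend the kernel vector so that these relations are kept. Under these relations, each monomial of $\omega$-degree $\le1$ becomes a planar polynomial of degree at most $4$. So its moment has derivative zero, which proves the claim.

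Use the monomials $(b-c_0)^j$ for the moments, and expand a maximal minor along the $5(M+1)$ columns of the cluster. By the claim, every nonzero term involves $5(M+1)$ distinct monomials of which at least one has $\omega$-degree $\ge5/4$. The sum of their $\omega$-degrees is at least $5(M+1)-d_0+1/4$. By (\ref{confine}),
\[
\Pi(N_r(S))\le Cr^{5(M+1)-d_0+1/4}.
\]

\noindent\emph{Lower bound on $S'$.} Consider the $4(M+1)$ products
\[
P\in\{1,x,y,xy\}\cdot\{1,\ x^2-\tfrac12,\ y^2-\tfrac12,\ z_3,\dots,z_M\}.
\]
The first factors form a basis of the functions on the vertices of the square. The nonconstant second factors vanish at the vertices and have independent gradients there. So the integrals of these polynomials have a nonsingular Jacobian at the square. Its determinant stays away from zero on $S'$ if $\eta'$ is small. The $\omega$-degrees $d_P$ are at most $1$, and the leading monomials are distinct and include all monomials of $\omega$-degree $<1$. Hence $\sum_Pd_P=4(M+1)-d_0$.

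Take as test functions $\chi_0(b)\,\varepsilon^{d_P}P(Z^{-1}b)$, together with $\chi_j$ and its products with the $M$ coordinates of $b$ for $1\le j\le h+1$. Their derivatives are bounded independently of $r$. On $S'$, the rows of the cutoffs add up to the row of $\sum_ia_i$. So the Jeffreys density is at least a constant times the absolute value of their Jacobian determinant. This Jacobian is block diagonal, and a separate component of weight $a_i$ contributes the factor $a_i^M$. The density is therefore at least $c\,r^{4(M+1)-d_0}a_H^M$. Integration over $0\le a_H\le r$ and the other variables gives
\[
\Pi(S')\ge c\,r^{5(M+1)-d_0}.
\]

If the Jeffreys prior is $(r,T,\Lambda)$-doubling, (\ref{cover}) now gives $\Lambda\ge c\,r^{-1/4}$. This is false for $\Lambda=r^{-1/8}$ and small $r$. The proof of Theorem~\ref{th4} is complete. \qed

\section{Worst-Case Generalization Error of a Poisson Mixture}

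\subsection{Lower bounds}

\begin{proof}[Proof of Theorems~\ref{th1} and~\ref{th2}]
For the Jeffreys prior, read $\ell_n=\log n$ and $\Lambda(r)=r^{-1/8}$. Put $r^2=c_1\ell_n/n$ with $0<c_1\le1$. For large $n$ we have $\log\Lambda(r)\ge c_2\ell_n$, where $c_2>0$ depends only on $H$. Theorem~\ref{th4} provides $w^*\in W_0$ with
\[
\Pi(N_{Tr}(w^*))\ge\Lambda(r)\,\Pi(N_r(w^*)).
\]
Choose $c_1$ so that $CT^2c_1\le c_2/2$, where $C$ is the constant of Lemma~\ref{jump}. Then
\[
\E\big[\Pi(N_r(w^*)\mid X^{n'})\big]\le C/\ell_n\qquad(n'=n-1,\ n).
\]
Since $K\ge cD^2$, the case $n'=n$ proves the assertion on the posterior. The case $n'=n-1$ gives $\E[Q]\ge r^2/2$ for large $n$. Lemma~\ref{stein} then gives $\E[G_n]\ge c\,\ell_n/n$ for large $n$. None of the constants depends on $\nu$.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{th3}]
(a) Each of these priors has a density at least $c|P(w)|$, where $P$ is a nonzero polynomial on $W$. In the Dirichlet case, take a high power of $\prod_ia_i\prod_{i<j}|b_i-b_j|^2$. In the Jeffreys case, take a maximal minor as in Section~\ref{jeffreys}. The cutoff test functions show that some minor is nonzero when the weights are positive and the rates are distinct.

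Since $m$ is Lipschitz and $W$ is convex, $N_r(w^*)$ contains a cube of side $cr$ for $r\le1$. Rescale this cube to the unit cube. The equivalence of norms on polynomials of bounded degree gives
\[
\Pi(N_r(w^*))\ge c\,r^{\dim W+\deg P}.
\]
Thus $I_n\le Cn^C$, and Lemma~\ref{upper} applies.

(b) We use the theorem of Vol'berg and Konyagin \cite{VK}. It states that every nonempty compact subset of a Euclidean space carries a probability measure such that every ball centered in the set has positive mass, and doubling its radius multiplies the mass by at most a fixed constant. Apply this to $m(W)$, and lift the measure to $W$ by a Borel section of $m$. Then
\[
I_n\le1+\sum_{k\ge0}C^{k+1}e^{-c4^k}
\]
for all $n$ and $w^*$. Lemma~\ref{upper} completes the proof.
\end{proof}

\noindent{\bf Remark.} The assumption $M\ge2$ cannot be dropped from Theorem~\ref{th1}. For $M=1$, Gaussian quadrature shows that $m(W)$ is the convex set of the moment vectors of all probability measures on $B$. The map $m$ is almost everywhere $H!$-to-one, with Jacobian $\prod_ia_i\prod_{i<j}(b_i-b_j)^4$ \cite{HK}. The prior proportional to this Jacobian is standard with $\beta=4$, and its image is uniform on a convex body. So $I_n$ is bounded and $R_n(\Pi)\le C/n$.

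\section{Conclusion}

For Poisson and normal location mixtures on a compact box with $M\ge2$ and $H\ge5$, no standard prior makes the Bayesian generalization error uniformly of order $1/n$, and neither does the Jeffreys prior. Apart from the case $(M,H)=(2,5)$, the best standard prior loses exactly a factor of order $\log n$. The loss cannot be removed by changing the law of the weights or the exponent of a pairwise repulsion. It can be removed by a prior adapted to the geometry of the set of moments.

We have not treated $2\le H\le4$. For $(M,H)=(2,5)$, we have shown only that the loss of the best standard prior lies between the orders $\log\log n$ and $\log n$. It also remains to find a prior as in Theorem~\ref{th3}(b) that is convenient for computation.

\end{document}
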